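# Does Differential Privacy Imply Anonymity in the Shuffle Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

Su, Cheng and Wang showed that if $n$ reports of an $\varepsilon$-*locally* private randomizer are shuffled, a target user's report can be located with probability at most $e^\varepsilon/n$. A shuffle protocol, however, normally promises $(\varepsilon,\delta)$-differential privacy only for its *shuffled output*. We determine how much anonymity this promise implies.

For single-message protocols with fixed $\varepsilon$, the largest advantage over random guessing is
$$(1+o(1))\,(e^\varepsilon-1)\max\Big\{\frac1n,\ \frac{\ln\ln(1/\delta)}{\ln(1/\delta)}\Big\}\qquad(n\to\infty,\ \delta\to0).$$
The guarantee therefore stops improving after very few users. We also show that single-message privacy and anonymity are equivalent up to a square, with constants independent of $n$.

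For multi-message protocols the answer changes abruptly with one user. A $(0,\delta)$-private protocol can allow re-identification with probability $1-\delta$. If privacy survives a single dropout, the largest advantage is $\Theta(\varepsilon)$ for small $\delta$. If $h$ users suffice for $\varepsilon$-privacy, the sharp replacement for $e^\varepsilon/n$ as $n\to\infty$ is $(1+h(e^\varepsilon-1))/n$.

## I. Introduction

In the shuffle model, users hand their messages to a shuffler, which releases them in random order. This primitive supports secure computation [2] and strengthens local differential privacy (LDP) [3]–[5]. Both uses rest on the intuition that a shuffled message cannot be traced to its sender.

Su, Cheng and Wang [1] made this intuition quantitative. Their adversary knows every input and tries to point to the message of user 1. Its optimal success probability is $\beta_n(\mathcal R)$, where $\mathcal R$ is the local randomizer, and its additive advantage is $\mathsf{Adv}^+_n(\mathcal R)=\beta_n(\mathcal R)-1/n$. They proved that $\beta_n(\mathcal R)\le e^\varepsilon/n$ when $\mathcal R$ is $\varepsilon$-LDP.

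The purpose of a shuffler is to avoid needing strong local privacy, and many multi-message protocols have none. This leads to our question: *if we know only that the shuffled output is $(\varepsilon,\delta)$-differentially private, how large can $\beta_n(\mathcal R)$ be?*

An example shows that the answer is not close to $e^\varepsilon/n$. Suppose a user raises a flag with probability about $0.17$ on input 1, and with probability $1/n$ on input 0. For all large $n$ the shuffled reports are $(1,10^{-9})$-private. Yet if the target alone has input 1, choosing a random flag finds the target's message more than 10% of the time (Section IV-D).

To cover local and shuffled guarantees together, let $h\le n$ be the number of users whose shuffled messages are required to be $(\varepsilon,\delta)$-private. Thus $h=1$ is LDP, $h=n$ is ordinary shuffle privacy, and other values allow $n-h$ dropouts. For $\varepsilon\le1$, we find the following worst-case advantages.

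| | $h<n$ | $h=n$ |
|---|---|---|
| single-message | $\Theta\big(\frac{\varepsilon h}{\kappa n}+\delta\big)$ | $\Theta\big(\frac\varepsilon\kappa+\delta\big)$ |
| multi-message | $\Theta\big(\frac{\varepsilon h}{n}+\delta\big)$ | $1-\frac1n$ for all $\delta>0$ |

Here $\kappa$ is the largest $k\le h$ with $\delta(kn/h)^k\le e^\varepsilon-1$, or 1 if there is none. For instance, $\kappa=9$ when $h=n\ge9$, $\varepsilon=1$ and $\delta=10^{-9}$. The lower-left entry assumes $h\le n/2$ or $\delta\le\varepsilon(n-h)/n$.

For single messages the implication also runs backwards. If $\tau_n(\mathcal R)$ is the largest total variation distance between the shuffled outputs on neighboring datasets, then
$$\tau_n(\mathcal R)^2/47\le\mathsf{Adv}^+_n(\mathcal R)\le9\,\tau_n(\mathcal R).$$

Our single-message analysis first extracts an approximate local guarantee from one counting test. The clone decomposition used in [1], [5] need not exist under such a guarantee, so we let its components have total mass slightly above one. In the multi-message setting no local guarantee is available, and we apply privacy to blocks of users.

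**The paper makes four contributions:**

- We determine the worst-case advantage of single-message protocols, including its leading constant when $\kappa\to\infty$ (Theorem 1).
- We prove mutual bounds, tight up to constants, between the advantage and the shuffled total variation distance (Theorem 2).
- We determine the worst-case advantage of multi-message protocols that tolerate dropouts, in the range stated above (Theorem 3).
- We show that without this tolerance, multi-message privacy implies no anonymity (Theorem 4).

## II. Background

### A. Differential privacy

A randomizer $\mathcal R$ maps an input $x\in\mathbb X$ to a random nonempty finite multiset of messages from $\mathbb Y$. It is *single-message* if the multiset always has one element. Nonemptiness is no restriction in the multi-message setting, since a fixed dummy message can be appended. We take $\mathbb Y$ countable; for general spaces, sums become integrals.

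All users run $\mathcal R$ with independent coins. The shuffler $\mathcal S$ outputs all messages in uniformly random order, which carries the same information as their multiset. Two distributions are *$(\varepsilon,\delta)$-indistinguishable* if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. Total variation distance is denoted by $\Delta$.

**Definition 1.** $\mathcal R$ is *$(\varepsilon,\delta,h)$-private* if $\mathcal S\circ\mathcal R^h(\boldsymbol x)$ and $\mathcal S\circ\mathcal R^h(\boldsymbol x')$ are $(\varepsilon,\delta)$-indistinguishable whenever $\boldsymbol x,\boldsymbol x'\in\mathbb X^h$ differ in one coordinate.

Adding users is post-processing, so privacy for $h$ users implies privacy for more. For $h<n$ this is the robust shuffle privacy of Balcer, Cheu, Joseph and Mao [6].

### B. Tools from the shuffle model

The following results are used only in Section VI.

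**Amplification** [5, Theorem 3.1]. If $\varepsilon_0\le\ln\frac{g}{16\ln(2/\delta')}$, then shuffling $g$ reports of an $\varepsilon_0$-LDP randomizer is $(C\sqrt{\ln(4/\delta')/g},\delta')$-differentially private, where $C$ depends only on $\varepsilon_0$.

**Split and mix** [2]. Let $H$ be a finite abelian group, $n\ge2$ and $\nu>0$. There is a randomizer with inputs in $H$ whose shuffled output on $n$ users determines the sum of the inputs. This output is within total variation $\nu$ of a distribution that depends only on that sum. Each user sends many random additive shares, separately for each cyclic factor of $H$.

**Additive randomized encodings** (defined in [9], constructed for all functions in [10]). Let $f:\mathbb U^n\to\mathbb V$ be a function between finite sets and let $\nu>0$. There exist a finite abelian group $G$, randomized maps $\mathrm{Enc}_i:\mathbb U\to G$ and $\mathrm{Sim}:\mathbb V\to G$, and a decoder $\mathrm{Dec}$, such that for every $\boldsymbol u$ the sum $\Sigma=\sum_i\mathrm{Enc}_i(u_i)$ of independent encodings satisfies
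$$\Pr[\mathrm{Dec}(\Sigma)\ne f(\boldsymbol u)]\le\nu,\qquad\Delta\big(\Sigma,\mathrm{Sim}(f(\boldsymbol u))\big)\le\nu.$$

## III. Problem formulation

### A. Re-identification attack under a shuffled guarantee

Throughout, $n\ge2$, $1\le h\le n$, $0\le\delta\le1$, and $\eta=e^\varepsilon-1$.

> **Game 1.**
> 1. Each user $i\in[n]$ sends the messages $\mathcal R(x_i)$ to the shuffler.
> 2. The adversary $\mathcal A$ sees the shuffled sequence and chooses one position.
> 3. $\mathcal A$ wins if the message in that position was sent by user 1.

For single messages this is the game of [1]. Let $\beta_n(\mathcal R)$ be the supremum of the winning probability over $\boldsymbol x$ and $\mathcal A$. As in [1], put $\mathsf{Adv}_n^+=\beta_n-1/n$ and $\mathsf{Adv}_n^\times=n\beta_n$.

**Definition 2.** $A^{\rm s}_{n,h}(\varepsilon,\delta)$ is the supremum of $\mathsf{Adv}^+_n(\mathcal R)$ over all single-message $(\varepsilon,\delta,h)$-private randomizers. The supremum with any number of messages allowed is $A^{\rm m}_{n,h}(\varepsilon,\delta)$.

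The symmetry of the shuffler gives the following property.

**Property 1.** Against a fixed adversary, two users with the same message distribution are chosen with the same probability.

**Example 1.** Let $\mathcal R$ send its input bit with probability $\delta$, and $\bot$ otherwise. It is $(0,\delta,1)$-private. On $(1,0,\dots,0)$, choose the message 1 if present and a random message otherwise. This gives $\mathsf{Adv}_n^+\ge\delta(1-1/n)\ge\delta/2$.

### B. Relation to earlier work

The closest work is [1], which treats $h=1$, $\delta=0$ and leaves approximate LDP open. Its authors also bound the mutual information about the target's position [12]. Carey et al. [11] bound the probability of attributing one isolated report by $e^\varepsilon/n+\delta$. These bounds all assume local privacy. Takagi and Liew [13] study amplification beyond pure LDP, but not re-identification.

Three known results turn single-message shuffle privacy into local privacy.

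- Cheu et al. [3] obtain $(\varepsilon+\ln n,\delta)$-LDP. At this level the bound of [1] is trivial, even if $\delta$ is ignored.
- Balcer and Cheu [7] obtain $\varepsilon$-LDP when $\delta=0$. Together with [1], this settles the single-message upper bound for $\delta=0$.
- Chen et al. [8, Lemma 1.5] lower the local parameter at the price of an additive term $\delta_0\in[\delta,1/n]$. Their gain depends on the ratio of $\ln(1/\delta)$ to $\ln(1/\delta_0)$, which is bounded when $\delta$ is inverse polynomial in $n$.

Our Lemma 1 belongs to this line and uses its idea of counting the messages that fall in a set. We need additive terms much larger than $1/n$, together with the exact leading constant. No conversion to local privacy is possible for multi-message protocols [7], and we know of no earlier general re-identification bound for them.

## IV. Analysis in the Single-Message Setting

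Put $s_k=kn/h$. Let $\kappa$ be the largest $k\in[h]$ with $\delta s_k^k\le\eta$, and let $\kappa=1$ if there is none.

**Theorem 1.** (a) *For all $n,h,\varepsilon,\delta$,*
$$\frac{e^{-\varepsilon}}{80}\Big(\frac\eta{s_\kappa}+\delta\Big)\le A^{\rm s}_{n,h}(\varepsilon,\delta)\le23\Big(\frac\eta{s_\kappa}+\delta\Big).$$
(b) *Along any sequence of parameters with $\varepsilon$ positive and bounded and $\kappa\to\infty$,*
$$A^{\rm s}_{n,h}(\varepsilon,\delta)=(1+o(1))\,\eta/s_\kappa.$$

When $h=n$ we have $s_k=k$. For fixed $\varepsilon>0$ and $\delta\to0$, the largest $k$ with $k^k\le\eta/\delta$ is asymptotic to $\ln(1/\delta)/\ln\ln(1/\delta)$. Part (b) therefore gives the formula in the abstract.

### A. Reduction to a local guarantee

A *test* is a function $\phi:\mathbb Y\to[0,1]$, and we write $P\phi=\sum_yP(y)\phi(y)$. To apply a test, mark each message $y$ independently with probability $\phi(y)$. It is enough to control tests at a single level $q$.

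**Property 2.** *Let $0<q<1$ and $D\ge0$. Suppose every test with $Q\phi=q$ satisfies $P\phi-q\le q(1-q)D$. Then $P(E)\le(1+D)Q(E)+qD$ for all $E$.*

*Proof.* If $Q(E)\ge q$, the test $\frac q{Q(E)}\mathbf 1_E$ gives $P(E)-Q(E)\le DQ(E)$. If $Q(E)<q$, the test $1-\frac{1-q}{1-Q(E)}\mathbf 1_{E^c}$ gives $P(E)-Q(E)\le qD$. ∎

**Lemma 1.** *Let $\mathcal R$ be single-message and $(\varepsilon,\delta,h)$-private. For $k\in[h]$ and $0<q<1/h$, put*
$$D=\frac h{k(1-hq)}\Big(\eta+\delta\Big(\frac k{hq}\Big)^k\Big).$$
*Then any two output distributions $P,Q$ of $\mathcal R$ satisfy $P(E)\le(1+D)Q(E)+qD$ for all $E$.*

*Proof.* Take a test with $Q\phi=q$ and put $p=P\phi$. If all $h$ users have distribution $Q$, the number $N$ of marks is $\mathrm{Bin}(h,q)$. Switching one user to $P$ increases the probability of at least $k$ marks by $(p-q)b$, where $b=\Pr[\mathrm{Bin}(h-1,q)=k-1]$. Privacy gives
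$$(p-q)b\le\eta\Pr[N\ge k]+\delta.\tag{1}$$

Put $c_j=j\binom hjq^j(1-q)^{h-j+1}$. Then $c_j-c_{j+1}=(j-hq)\Pr[N=j]$. Summing over $j\ge k$ yields
$$c_k\ge(k-hq)\Pr[N\ge k]\ge k(1-hq)\Pr[N\ge k].$$
Since $\binom hk\ge(h/k)^k$, we also have $c_k\ge k(1-hq)(hq/k)^k$.

Finally, $c_k=hq(1-q)b$. Dividing (1) by $c_k$ and using the two lower bounds gives $p-q\le q(1-q)D$. Now apply Property 2. ∎

### B. Clones with excess mass

We will use the binomial identity
$$\sum_{j=0}^{n-1}\binom{n-1}j\frac{\gamma^jc^{\,n-1-j}}{j+1}=\frac{(\gamma+c)^n-c^n}{n\gamma}.\tag{2}$$
The proof of [1, Theorem 8] uses the case $\gamma+c=1$. We adapt it to $\gamma+c>1$.

**Lemma 2.** *Let user $i$ have message distribution $P_i$, and let $K\ge1$. Suppose $P_1(E)\le KP_i(E)+\rho$ for all $i$ and $E$. Then every adversary wins with probability at most $K/n+e\rho$.*

*Proof.* Let $K'=\max\{K,n\rho\}$, $\gamma=1/K'$ and $G_i=(P_i-\gamma P_1)_+$. Then $P_i\le\gamma P_1+G_i$ pointwise. The mass of $G_i$ is
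$$1-\gamma+\sum_y(\gamma P_1(y)-P_i(y))_+\le c:=1-\gamma+\gamma\rho.$$

The winning probability of a fixed adversary is multilinear in $P_2,\dots,P_n$, with nonnegative coefficients. Replace each $P_i$ by $\gamma P_1+G_i$ and expand. In a term with $j$ factors $\gamma P_1$, there are $j+1$ users with distribution $P_1$ after normalization. By Property 1, this term is at most $\gamma^jc^{\,n-1-j}/(j+1)$.

Using (2) and $n\rho/K'\le1$, the total is at most
$$\frac{(1+\gamma\rho)^n}{n\gamma}\le\frac{K'}ne^{n\rho/K'}\le\frac{K'}n+(e-1)\rho\le\frac Kn+e\rho.\qquad∎$$

Apply Lemma 1 with $q=\lambda/n$, and then Lemma 2 with $K=1+D$ and $\rho=qD$. For every $k\in[h]$ and $\lambda\in(0,1)$ we obtain
$$A^{\rm s}_{n,h}(\varepsilon,\delta)\le\frac{1+e\lambda}{1-\lambda}\cdot\frac{\eta+\delta(s_k/\lambda)^k}{s_k}.\tag{3}$$
For $\delta=0$, taking $k=h$ and $\lambda\to0$ recovers $\beta_n\le e^\varepsilon/n$.

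### C. A matching attack and the proof of Theorem 1

The *marking attack* applies a test and chooses a uniformly random marked message. If nothing is marked, it chooses a uniformly random message.

**Property 3.** *If the target is marked with probability $p$ and every other user with probability $q>0$, the marking attack has advantage*
$$\frac{p-q}{nq}\big(1-(1-q)^{n-1}\big).$$

*Proof.* The winning probability is affine in $p$ and equals $1/n$ at $p=q$. By (2), its slope is $\frac{1-(1-q)^n}{nq}-\frac{(1-q)^{n-1}}n=\frac{1-(1-q)^{n-1}}{nq}$. ∎

**Lemma 3.** *Let $\varepsilon>0$, $k\in[h]$ and $0<\theta\le e^{-\varepsilon}/18$. Put $q=\theta k/h$ and $p=q+(1-q)\eta\theta$. The randomizer $\mathcal R(0)=\mathrm{Bern}(q)$, $\mathcal R(1)=\mathrm{Bern}(p)$ is $(\varepsilon,\delta_k,h)$-private, where $\delta_k=\eta(9e^\varepsilon\theta)^{k+1}$ for $k<h$ and $\delta_h=0$.*

The proof is in Appendix A. Since $nq=\theta s_k$, Property 3 shows that this randomizer has
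$$\mathsf{Adv}_n^+\ge\frac\eta{s_k}(1-q)\big(1-(1-q)^{n-1}\big).\tag{4}$$

*Proof of Theorem 1.*

**(a), upper bound.** Use (3) with $\lambda=1/2$, so that its first factor is below 5. If $\kappa=1$, the choice $k=1$ gives $5(\eta/s_1+2\delta)$. Otherwise take $k=\lfloor\kappa/2\rfloor\ge\kappa/3$. Then $\delta(2s_k)^k\le\delta s_\kappa^k\le\eta/2$, and (3) is at most $22.5\,\eta/s_\kappa$.

**(a), lower bound.** If $\delta s_1\ge\eta$, then $\eta/s_\kappa\le\delta$ and Example 1 suffices. Otherwise $\varepsilon>0$ and $\delta\le\eta/s_\kappa$. Use Lemma 3 with $k=\kappa$ and $\theta=1/(18e^\varepsilon s_\kappa)$. If $\kappa<h$, maximality of $\kappa$ gives
$$\delta>\eta s_{\kappa+1}^{-\kappa-1}\ge\eta(2s_\kappa)^{-\kappa-1}=\delta_\kappa.$$
So the randomizer is $(\varepsilon,\delta,h)$-private. Since $nq=e^{-\varepsilon}/18$,
$$(1-q)\big(1-(1-q)^{n-1}\big)\ge(n-1)q(1-q)^{n-1}\ge\frac{nq}2(1-nq)\ge\frac{e^{-\varepsilon}}{40}.$$
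The claim now follows from (4).

**(b), upper bound.** Fix $\xi,\lambda\in(0,1)$ and take $k=\lfloor(1-\xi)\kappa\rfloor$. Since $s_\kappa\ge\kappa\to\infty$,
$$\delta(s_k/\lambda)^k\le\eta(\lambda s_\kappa^\xi)^{-\kappa}=o(\eta).$$
Thus (3) is at most $\big(\frac{1+e\lambda}{(1-\lambda)(1-\xi)}+o(1)\big)\eta/s_\kappa$. Let $\lambda,\xi\to0$.

**(b), lower bound.** Fix $\xi\in(0,1)$ and $L>1$. Use Lemma 3 with $k=\min\{h,\lceil(1+\xi)\kappa\rceil\}$ and $\theta=L/s_k\to0$. If $k=h$, then $\delta_k=0$. If $k<h$, then $\delta>\eta s_k^{-\kappa-1}$ and $k-\kappa\ge\xi k/2$, so
$$\delta_k/\delta\le(9e^\varepsilon L)^{k+1}s_k^{-\xi k/2}\to0.$$
The randomizer is therefore eventually $(\varepsilon,\delta,h)$-private. As $q=L/n$, the right side of (4) is at least $\big(\frac{1-e^{-L}}{1+\xi}-o(1)\big)\eta/s_\kappa$. Let $L\to\infty$ and $\xi\to0$. ∎

### D. Case study

**Example 2.** Let $h=n$ and $r=(e-1)/10$. Take $P=\mathcal R(1)=\mathrm{Bern}(r)$ and $Q=\mathcal R(0)=\mathrm{Bern}(1/n)$, with $n$ large. Since $Q\le eP$, only one direction of privacy at $\varepsilon=1$ needs checking.

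Put $m=\min(P,Q)$. The blanket bound [4, Lemma 5.3] says that one may take $\delta=\frac1n\mathbb E(\sum_{i=1}^nX_i)_+$. Here the $X_i$ are independent, equal $(P(y)-eQ(y))/m(y)$ with probability $m(y)$, and equal 0 otherwise.

The average of the $X_i$ has bounded second moment and converges in distribution to $r(N-11)$, where $N\sim\mathrm{Poi}(1)$. (See [14] for Poisson limits in shuffle privacy.) The bound therefore tends to $r\,\mathbb E(N-11)_+<2\cdot10^{-10}$.

So the protocol is $(1,10^{-9})$-private for all large $n$. By Property 3, the advantage of the marking attack tends to $r(1-1/e)>0.108$.

## V. Connections Between Bayesian Advantage and Shuffled Total Variation

### A. Main result

Theorem 5 of [1] compares the advantage with the distance between two message distributions, and its two sides differ by a factor $n$. Measuring the distance after shuffling removes the dependence on $n$. Let $\tau_n(\mathcal R)$ be the least $\delta$ for which $\mathcal R$ is $(0,\delta,n)$-private.

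**Theorem 2.** *Every single-message randomizer satisfies*
$$\tau_n(\mathcal R)^2/47\le\mathsf{Adv}_n^+(\mathcal R)\le9\,\tau_n(\mathcal R).$$

The proof is in Appendix B. In particular, along any sequence of single-message protocols, the advantage in distinguishing a user's inputs vanishes if and only if the advantage in locating a user's message vanishes.

### B. Tightness analysis

**Upper bound.** Example 1 has $\tau_n=\delta$ and $\mathsf{Adv}^+_n\ge\tau_n/2$.

**Lower bound.** Take binary randomized response with flip probability $q=L/n$, where $1\le L\le n/4$. By [1, Theorem 8], $\mathsf{Adv}_n^+\le1/L$. Thresholding the number of ones, as in the proof of Lemma 1, gives
$$\tau_n\ge(1-2q)\max_j\Pr[\mathrm{Bin}(n-1,q)=j].$$
By Chebyshev's inequality, this binomial puts mass at least $3/4$ on at most $5\sqrt L$ integers. Hence $\tau_n\ge1/(14\sqrt L)$ and $\mathsf{Adv}_n^+\le196\,\tau_n^2$.

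## VI. Analysis in the Multi-Message Setting

### A. Protocols that tolerate dropouts

**Theorem 3.** (a) *For $h<n$ and $\varepsilon\le1$,*
$$\max\Big\{\frac{h\eta}{18n},\frac\delta2\Big\}\le A^{\rm m}_{n,h}(\varepsilon,\delta)\le\frac{4h\eta}n+\frac{5n\delta}{n-h}.$$
*The first lower bound is achieved with $\delta=0$ and at most four messages per user in expectation.*

(b) *For fixed $h$ and any fixed $\varepsilon>0$, the supremum of $\mathsf{Adv}_n^\times$ over all $(\varepsilon,0,h)$-private randomizers tends to $1+h(e^\varepsilon-1)$ as $n\to\infty$.*

For $h=1$, the limit in (b) is the constant $e^\varepsilon$ of [1]. For single messages the constant remains $e^\varepsilon$ for every $h$, by (3).

The sender of a message is not a function of the shuffled output, so privacy cannot be applied directly to the winning event. The next lemma provides a substitute.

**Lemma 4.** *Let $1\in B\subseteq[n]$ and let $\mathcal R$ be $(\varepsilon,\delta,|B|)$-private. Fix an adversary, and consider the bit that records whether the chosen message came from $B$. Its distributions on two datasets that differ only at user 1 are $(\varepsilon,\delta)$-indistinguishable.*

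*Proof.* Given the multiset sent by $B$, we can sample the remaining messages, shuffle everything, run the adversary, and see which part it chose. The bit is thus a post-processing of the multiset sent by $B$. ∎

*Proof of Theorem 3.*

**Upper bounds.** Fix an adversary and a dataset $\boldsymbol x$ on which it wins with probability $\beta\ge1/n$. Some user $j\ne1$ is chosen with probability at most $1/n$. Obtain $\boldsymbol x'$ by replacing $x_1$ with $x_j$, and let $\beta'$ be the same adversary's winning probability on $\boldsymbol x'$.

By Property 1, user $j$ is also chosen with probability $\beta'$ on $\boldsymbol x'$. If $\mathcal R$ is $(\varepsilon',\delta',n-1)$-private, Lemma 4 with $B=[n]\setminus\{j\}$ gives
$$\beta'\le e^{\varepsilon'}/n+\delta'.\tag{5}$$

Next let $B$ be a uniformly random $h$-set containing 1. On $\boldsymbol x$, the chosen message comes from outside $B$ with probability $\frac{n-h}{n-1}(1-\beta)$. The same formula holds on $\boldsymbol x'$ with $\beta'$ in place of $\beta$. Apply Lemma 4 to each value of the bit, average over $B$, and rearrange:
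$$\beta\le e^\varepsilon\beta'+\frac{(h-1)\eta+(n-1)\delta}{n-h},\tag{6}$$
$$\beta\le1-e^{-\varepsilon}+e^{-\varepsilon}\beta'+\frac{(n-1)\delta}{n-h}.\tag{7}$$

For (a), use (5) with $(\varepsilon',\delta')=(\varepsilon,\delta)$. If $h\le n/2$, then (6) and $e^{2\varepsilon}-1\le4\eta$ give $\beta-1/n\le(2h+2)\eta/n+5\delta$. If $h>n/2$, then (7) gives $\beta-1/n\le\eta+2n\delta/(n-h)$. Both imply the stated bound.

For (b), form $g=\lfloor(n-1)/h\rfloor$ groups of $h$ users. By group privacy, the multiset sent by one group is an $h\varepsilon$-LDP report of its input tuple. Amplification shows that $\mathcal R$ is $(\varepsilon',n^{-2},gh)$-private, and hence $(\varepsilon',n^{-2},n-1)$-private, where $\varepsilon'\to0$ uniformly in $\mathcal R$. Now (5) and (6) give
$$n\beta\le e^\varepsilon+(h-1)\eta+o(1)=1+h\eta+o(1).$$

**Lower bounds.** Example 1 gives $\delta/2$. For the remaining bounds assume $\varepsilon>0$.

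Consider a branching process with $\mathrm{Poi}(r)$ ancestors and $\mathrm{Poi}(1/2)$ children per individual. Given $i$ ancestors, its total size is $m\ge1$ with probability $\frac im\Pr[\mathrm{Poi}(m/2)=m-i]$ [15]. Averaging over $i$ gives the generalized Poisson law [16]
$$\mu_r(m)=\frac{r(r+m/2)^{m-1}e^{-r-m/2}}{m!},\qquad m\ge0.$$
It has mean $2r$, and $\mu_r*\mu_t=\mu_{r+t}$. For every $m\ge0$,
$$e^{-t}\le\frac{\mu_{r+t}(m)}{\mu_r(m)}=\Big(1+\frac tr\Big)\Big(1+\frac t{r+m/2}\Big)^{m-1}e^{-t}\le\Big(1+\frac tr\Big)e^t.\tag{8}$$

Choose $t\in(0,\varepsilon)$, and put $\eta'=e^{\varepsilon-t}-1$ and $\alpha=t/(h\eta')$. On input $x\in\{0,1\}$, send one dummy message and a $\mu_{\alpha+xt}$-distributed number of identical flags. On neighboring datasets of $h$ users, the flag counts have laws $\mu_r$ and $\mu_{r+t}$ for some $r\ge h\alpha$. By (8), the randomizer is $(\varepsilon,0,h)$-private.

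On $(1,0,\dots,0)$, choose a random flag, or a random dummy if there is no flag. Given the pooled forest, each ancestor belongs to user 1 with probability
$$\frac{\alpha+t}{n\alpha+t}=\frac{1+h\eta'}{n+h\eta'}.$$
Therefore
$$\mathsf{Adv}_n^+\ge\big(1-e^{-n\alpha-t}\big)\frac{(n-1)h\eta'}{n(n+h\eta')}.\tag{9}$$

Letting $n\to\infty$ and then $t\to0$ proves (b). For (a), take $t=\varepsilon/2$. Then $\eta/2.65\le\eta'\le0.65$ and $n\alpha\ge t/\eta'>\ln2$, so (9) is at least $h\eta/(18n)$. The expected number of messages is at most $1+2(\alpha+t)\le4$. ∎

### B. Protocols that tolerate no dropouts

By Property 1, a target who shares an input with $c-1$ other users is chosen with probability at most $1/c$. When $h=n$, privacy adds nothing to this bound.

**Theorem 4.** *For every $n\ge2$, finite $\mathbb X$ and $\delta>0$, there is a $(0,\delta,n)$-private randomizer such that, on every dataset, some adversary wins with probability at least*
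$$\frac1{|\{i:x_i=x_1\}|}-\delta.$$
*Consequently, $A^{\rm m}_{n,n}(\varepsilon,\delta)=1-1/n$ for all $\varepsilon\ge0$ and $\delta>0$.*

The users will publish random tags and securely compute the order of the tags sorted by input. This order is uniformly random, so it reveals nothing about the inputs. An adversary who knows the inputs can nevertheless read off who sent which tag. The encodings of [10] require distinct roles, whereas our users all run the same randomizer. We handle this by running one copy for each possible set of tags and erasing all copies but one.

*Proof.* Let $\nu=\delta/6$, take an integer $T\ge n^2/\nu$, and order $\mathbb X$. Define $f((u_1,r_1),\dots,(u_n,r_n))$, for $u_i\in\mathbb X$ and permutations $r_i$ of $[n]$, as follows. Put $r=r_1\circ\dots\circ r_n$, and output the permutation $\omega$ that lists the indices $i$ in increasing lexicographic order of $(u_i,r(i))$. Fix an additive randomized encoding of $f$ with error $\nu$, over a group $G$.

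**Construction.** A user with input $x$ draws a uniform tag $a\in[T]$ and a uniform permutation $r_*$. For each $n$-subset $I\subseteq[T]$, the user independently sets
$$g_I=\begin{cases}\mathrm{Enc}_i(x,r_*)&\text{if $a$ is the $i$-th smallest element of $I$},\\ \text{a uniform element of }G&\text{if }a\notin I.\end{cases}$$
The user sends the tag as one specially labeled message, and sends the vector $(g_I)_I$ by split and mix with error $\nu$. Let $\Sigma_I$ be the sum of $g_I$ over all users.

**Privacy.** Except with probability $\nu$, the tags are distinct. Condition on this event and on the set $I^*$ of tags. For each $I\ne I^*$, some user has a tag outside $I$. Hence the sums $\Sigma_I$ with $I\ne I^*$ are jointly uniform and independent of $\Sigma_{I^*}$.

Let $\sigma(i)$ be the user with the $i$-th smallest tag, and let $\omega$ be the value of $f$ in the copy $I^*$. The permutations $\sigma$ and $r$ are independent and uniform, and hence so are $\sigma$ and $r'=r\circ\sigma^{-1}$.

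The permutation $v=\sigma\circ\omega$ lists the users $j$ in increasing order of $(x_j,r'(j))$. It depends only on $\boldsymbol x$ and $r'$. Therefore $\omega=\sigma^{-1}\circ v$ is uniform, and $\Sigma_{I^*}$ is within $\nu$ of $\mathrm{Sim}$ applied to a uniform permutation.

Adding the errors from tag collisions and from split and mix, the output is within $3\nu$ of a distribution that does not depend on $\boldsymbol x$. This proves $(0,6\nu,n)$-privacy.

**Attack.** Except with probability $2\nu$, the adversary learns $I^*$ and decodes $\omega$ correctly. The $\omega(\ell)$-th smallest tag was sent by user $v(\ell)$. The adversary chooses this tag for $\ell=1+|\{i:x_i<x_1\}|$. Since $r'$ breaks ties uniformly, $v(\ell)$ is uniform among the users with input $x_1$.

The last claim follows by using the dataset $(1,0,\dots,0)$ and letting the error of the construction tend to zero. ∎

## VII. Conclusion

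We determined how much anonymity follows from the privacy of a shuffled output. With one message per user the two notions are quantitatively equivalent, although the guaranteed anonymity is limited by $\delta$ and does not keep improving with the population. With several messages, the implication holds when one dropout is tolerated and fails when none is.

Some questions are not settled here. Our multi-message bounds do not match when $h$ is close to $n$ and $\delta\gg\varepsilon(n-h)/n$. The protocol of Theorem 4 needs $\delta>0$ and communication at least exponential in $n$. It would also be useful to know how the risk depends on a fixed worst-case limit of two or more messages per user.

## Appendix

### A. Proof of Lemma 3

We have $q\le p$ and $(1-p)/(1-q)=1-\eta\theta\ge e^{-\varepsilon}$. Thus $\mathcal R(0)\le e^\varepsilon\mathcal R(1)$ pointwise, which gives one direction of privacy.

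For the other direction, fix arbitrary inputs for the remaining $h-1$ users. Let $w_j$ be the probability that they send exactly $j$ ones, with $w_{-1}=w_h=0$. The shuffled output is equivalent to the total number of ones. So we must show $\sum_{j=0}^h(d_j)_+\le\delta_k$, where
$$d_j=uw_{j-1}-vw_j,\qquad u=p-e^\varepsilon q,\qquad v=e^\varepsilon(1-q)-(1-p).$$
Substitution gives $u=\eta((1-q)\theta-q)\le\eta\theta$ and $v=\eta(1-q)(1+\theta)$. Hence
$$\frac uv\le\frac{\theta-q}{1-q}=\frac{h-k}k\cdot\frac q{1-q}\le\theta.\tag{10}$$

Let $o_i\in\{\frac q{1-q},\frac p{1-p}\}$ be the odds of the remaining users, and put $O=\sum_io_i$. Then $w_j=w_0\sum_{|S|=j}\prod_{i\in S}o_i$. For $1\le j\le h$, the quantity $jw_j/w_{j-1}$ is therefore a weighted average of $\sum_{i\notin S}o_i$ over the sets $S$ of size $j-1$. It follows that
$$\frac{jw_j}{w_{j-1}}\ge\max\Big\{(h-j)\frac q{1-q},\ O-(j-1)\frac p{1-p}\Big\}.\tag{11}$$

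Clearly $d_0\le0$. By (10) and the first bound in (11), $d_j\le0$ for $1\le j\le k$. This settles the case $k=h$.

Now suppose $j>k$ and $d_j>0$. Then $w_j/w_{j-1}<\theta$ by (10). Since $p\le e^\varepsilon\theta\le1/2$, the second bound in (11) gives $O\le3je^\varepsilon\theta$. Put $\zeta=9e^\varepsilon\theta\le1/2$. Using $j^{j-1}/(j-1)!=\prod_{i<j}(1+1/i)^i\le e^{j-1}$, we obtain
$$w_{j-1}\le\frac{O^{j-1}}{(j-1)!}\le\zeta^{j-1}.$$
Therefore
$$\sum_j(d_j)_+\le\eta\theta\sum_{j>k}\zeta^{j-1}\le2\eta\theta\zeta^k\le\eta\zeta^{k+1}.\qquad∎$$

### B. Proof of Theorem 2

**Upper bound.** Apply (3) with $h=n$, $k=1$, $\varepsilon=0$, $\delta=\tau_n$ and $\lambda=1/3$. The resulting constant is $\frac92(1+e/3)<9$.

**Lower bound.** Put $a=\mathsf{Adv}^+_n(\mathcal R)$. Let $P,Q$ be any two output distributions, and let $\phi$ be a test with $Q\phi=q=1/n$. Property 3 and $(1-1/n)^{n-1}\le1/2$ give $P\phi-q\le2a\le q(1-q)\cdot4na$. By Property 2,
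$$P(E)\le(1+4na)Q(E)+4a\quad\text{for all }E.\tag{12}$$

Now consider neighboring datasets. The changed user has distribution $P$ or $P'$, and the others have distributions $P_2,\dots,P_n$. Put $\bar P=(P+P')/2$ and $d=\Delta(P,P')$. By [1, Theorem 5], a sample from $P$ can be located among $n-1$ samples from $P'$ with advantage at least $d/n$. Hence $d\le na$.

Write $*$ for convolution of signed measures under multiset union, and $\|\cdot\|$ for the $\ell_1$ norm. This norm is submultiplicative under $*$. The distance between the two shuffled outputs is
$$\tau=\tfrac12\|(P-P')*P_2*\dots*P_n\|.$$

Let $\gamma=1/(1+16na)$ and $H_i=P_i-\gamma\bar P$. Averaging (12) over $P$ and $P'$ shows that the negative part of $H_i$ has mass at most $4a\gamma$. Thus $\|H_i\|\le c:=1-\gamma+8a\gamma$.

The function $g=(P-P')/\bar P$ satisfies $|g|\le2$. Under $\bar P$ it has mean zero and $\mathbb E|g|=2d$, so $\mathbb Eg^2\le4d$. The density of $(P-P')*\bar P^{*j}$ with respect to $\bar P^{*(j+1)}$ is the average of $g$ over the $j+1$ messages. Hence
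$$\|(P-P')*\bar P^{*j}\|\le2\sqrt{d/(j+1)}.$$

Expand each $P_i=\gamma\bar P+H_i$, and put $b_j=\binom{n-1}j\gamma^jc^{\,n-1-j}$. By the Cauchy–Schwarz inequality and (2),
$$\tau^2\le d\Big(\sum_j\frac{b_j}{\sqrt{j+1}}\Big)^2\le d\sum_jb_j\sum_j\frac{b_j}{j+1}\le\frac{d\,(1+8a\gamma)^{2n}}{n\gamma}.$$
Since $16na\gamma\le1$, the right side is at most $e(d/n+16ad)\le17ea\le47a$. Taking the supremum over neighboring datasets finishes the proof. ∎
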